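\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\Polya}{P\'{o}lya}
\newcommand{\PG}{\text{PG}}
\newcommand{\Ga}{\text{Ga}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\re}{\operatorname{Re}}

\title{Reciprocal relationships for infinite convolutions of gammas:
a classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

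\begin{document}

\maketitle

\begin{abstract}
The standard exact \Polya-Gamma sampler rests on an identity between a density
at $x$ and a density at $1/x$. We determine all identities
$f_X(x)=Cx^{-k}f_Y(1/x)$ in which each of $X$ and $Y$ is an infinite sum
$\sum g_n/d_n$ with i.i.d.\ gamma variables $g_n$. The shapes, the rates and
$k$ are arbitrary. The solutions are the \Polya-Gamma laws and their partners,
one law whose Mellin transform is Riemann's $\xi$ function, and countably many
laws built from divisors of $1\pm z^N$. This characterizes the \Polya-Gamma
family, characterizes $\xi$ without any arithmetic hypothesis, and identifies
the \Polya\ frequency functions whose Fourier transforms are again \Polya\
frequency functions.
\end{abstract}

\tableofcontents

\section{Introduction}

\Polya-Gamma data augmentation \citep{psw} calls for one $\PG(b,z)$ draw per
observation in every Gibbs sweep. When $b=1$ the draw is cheap because of a
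coincidence. Up to scale and a power of $x$, the $\PG(1,0)$ density is invariant
under $x\mapsto1/x$ \citep{ct}. Its expansion in exponentials, which is accurate
for large $x$, therefore yields a second expansion that is accurate for small
$x$, and the sampler of \citet{devroye} uses both. \citet{wps} wanted to do the
same for other shapes. Lacking a general reciprocal relationship, they turned to
a conjectured envelope and to a saddlepoint approximation.

We ask how far the coincidence extends. \Polya-Gamma variables have the form
$\sum g_n/d_n$ with i.i.d.\ gamma variables $g_n$. So do squared norms of
centered Gaussian processes and many diffusion hitting times. Which pairs of
such variables satisfy
\begin{equation}
\label{eqn:recip}
f_X(x)=C\,x^{-k}f_Y(1/x),\qquad x>0\,?
\end{equation}
Theorem \ref{thm:main} gives the answer. The number $k$ must be $3/2$ or $5/2$.
When $k=5/2$ there is one solution up to scale, and (\ref{eqn:recip}) is then
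the functional equation of the Riemann zeta function. When $k=3/2$, either one
of the two variables is \Polya-Gamma, or both are sums of exponentials
determined by a factorization of $1\pm z^N$ that passes an explicit finite test.
In particular, each $\PG(b,0)$ law has exactly one reciprocal relationship, and
no other law in the class has one unless it is a convolution of exponentials.

\section{Infinite convolutions of gammas}
\label{sec:series}

\begin{definition}[Gamma series]
A gamma series with shape $b>0$ is a random variable
\[
X=\sum_{n=0}^\infty\frac{g_n}{d_n},\qquad g_n\stackrel{iid}{\sim}\Ga(b,1),
\qquad d_n>0,\qquad\sum_n\frac1{d_n}<\infty .
\]
The rates $d_n$ may repeat. Two gamma series $X$ and $Y$, whose shapes may
differ, form a reciprocal pair of weight $k\in\bbR$ if their densities satisfy
(\ref{eqn:recip}) for some $C>0$. We then call $Y$ a partner of $X$.
\end{definition}

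Write the distinct rates of $X$ as $\lambda_j^2/2$ with
$0<\lambda_0<\lambda_1<\cdots$. Let $\alpha_j$, the \emph{total shape} of the
$j$th rate, be $b$ times its multiplicity. Define $\mu_j$ and $\beta_j$ in the
same way for $Y$. Then
\[
\phi(w):=\bbE e^{-w^2X/2}=\prod_j\Big(1+\frac{w^2}{\lambda_j^2}\Big)^{-\alpha_j},
\qquad
\Psi(t):=\bbE e^{t^2Y/2}=\prod_j\Big(1-\frac{t^2}{\mu_j^2}\Big)^{-\beta_j}.
\]
The function $E=\phi^{-1/b}$ extends to an even entire function with zeros
$\pm i\lambda_j$. The function $\Psi$ continues analytically along any path that
avoids the points $\pm\mu_j$, and all of its branches have the same modulus.

\begin{fact}
\label{fact:basic}
Gamma series have the following properties.
\begin{enumerate}
\item If $(X,Y)$ is a reciprocal pair of weight $k$, then so are $(Y,X)$ and
  $(cX,Y/c)$ for $c>0$. The law of $Y$ is determined by $k$ and the law of $X$.
\item \label{item:decay} For every $L>0$, $|\Psi(t)|$ decays faster than any
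  power of $|t|$ as $t\to\infty$ in the region $\re t^2\le L$. Hence a gamma
  series has a continuous density and moments of all real orders.
\item \label{item:fourier} $(X,Y)$ is a reciprocal pair of weight $3/2$ if and
  only if
  \[
  I(t):=\int_{-\infty}^\infty\phi(w)e^{tw}\,dw
  \]
  is a constant multiple of $\Psi(t)$ on the imaginary axis.
\end{enumerate}
\end{fact}

\begin{proof}
Item (1) is immediate. For (2), a factor of $\Psi$ with $\mu_j^2>2L$ has modulus
at most $(1-L/\mu_j^2)^{-\beta_j}$, and the product of these bounds converges.
Each individual factor is $O(|t|^{-2\beta_j})$, and $\sum\beta_j=\infty$. This
proves the decay. It makes the characteristic function integrable and the
Laplace transform rapidly decreasing, which gives the density and the negative
moments. The positive moments are finite because $\Psi$ is analytic at zero.
For (3), the Gaussian integral gives
\begin{equation}
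\label{eqn:gauss}
I(iv)=\sqrt{2\pi}\,\bbE\big[X^{-1/2}e^{-v^2/(2X)}\big]
=\sqrt{2\pi}\int_0^\infty y^{-3/2}f_X(1/y)\,e^{-v^2y/2}\,dy,
\end{equation}
and Laplace transforms are unique.
\end{proof}

We also need some classical function theory. Let
$\bbH=\{w\ne0:-\pi\le\arg w\le0\}$ and, for some $W>0$, let
$\Omega=\{w\in\bbH:|w|\ge W\}$. A function is \emph{regular} on one of these
sets if it is continuous there and analytic in the interior.

\begin{fact}
\label{fact:tools}
The following statements hold.
\begin{enumerate}
\item \label{item:tauber} If $s_n>0$ and $\sum_n\log(1+w^2/s_n^2)\sim cw$ as
  $w\to\infty$, with $c>0$, then $\#\{n:s_n\le T\}\sim cT/\pi$.
\item \label{item:blaschke} A bounded analytic function on a half-plane is zero
  if it vanishes along an infinite arithmetic progression perpendicular to the
  boundary.
\item \label{item:unique} A function that is regular and of exponential type on
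  $\Omega$ is zero if it decays exponentially along both real half-axes.
\end{enumerate}
\end{fact}

\begin{proof}
Item (1) is the Valiron--Titchmarsh theorem for order $1/2$
\citep[Ch.~4]{boas}. Item (2) follows from the Blaschke condition. For (3),
multiply the function by $e^{-iLw}$, with $L$ so large that the product $G$ is
bounded on the negative imaginary axis. The Phragm\'en--Lindel\"of principle,
applied in each quadrant, shows that $G$ is bounded on $\Omega$. The map
$w\mapsto w+W^2/w$ carries $\Omega$ onto the lower half-plane. There a nonzero
bounded analytic function satisfies $\int\log|G(x)|(1+x^2)^{-1}dx>-\infty$, which
rules out exponential decay.
\end{proof}

The closest earlier work is that of \citet{bpy}. They record three reciprocal
relationships among the laws with $\phi(w)=\cosh^{-h}w$ and
$\phi(w)=(w/\sinh w)^h$ for $h=1,2$. They and \citet{py} characterize some of
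these laws by other means, such as size-biasing identities and moment
recursions. \citet{simon} determines when $1/(\cosh w+\cos\pi a)$ is totally
positive, which amounts to finding the sums of exponentials that are partners
within one particular family. We know of no earlier classification in which the
rates are unrestricted.

Our result belongs with the converse theorems that begin with
\citet{hamburger}. His theorem assumes an ordinary Dirichlet series and a
prescribed gamma factor. \citet{km} and \citet{lo} allow general frequencies,
but they begin with a summation formula between discrete measures. No such
formula is available here at the outset, since $k$ is unknown and the transforms
have branch points. The first half of our proof, in which a discrete spectrum
leads to a finite exponential sum, is in the spirit of the work of \citet{ks}
and \citet{ou} on Fourier quasicrystals.

\section{Three Sources of Reciprocal Pairs}
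\label{sec:examples}

Below, $\varepsilon_n$ and $\varepsilon_\mu$ denote independent standard
exponential variables.

\subsection{The \Polya-Gamma and Riemann pairs}

If $X\sim\PG(b,0)$ then $\phi(w)=\cosh^{-b}(w/2)$. Euler's beta integral gives
\[
\frac{I(t)}{I(0)}=\frac{\Gamma(b/2+t)\Gamma(b/2-t)}{\Gamma(b/2)^2}
=\prod_{n=0}^\infty\Big(1-\frac{t^2}{(n+b/2)^2}\Big)^{-1}.
\]
By Fact \ref{fact:basic}.\ref{item:fourier}, for every $b>0$ the variable $X$
has the weight $3/2$ partner
\[
Z_b=\sum_{n=0}^\infty\frac{2\varepsilon_n}{(n+b/2)^2}.
\]
This is the \Polya\ law of \citet{bks}; see also \citet{py}.

Next let
\[
X_\xi=\sum_{n=1}^\infty\frac{g_n}{\pi n^2},\qquad
g_n\stackrel{iid}{\sim}\Ga(2,1).
\]
By Proposition 1 of \citet{bpy}, $\bbE X_\xi^{s/2}=2\xi(s)$ for all $s\in\bbC$,
where $\xi(s)=\frac12s(s-1)\pi^{-s/2}\Gamma(s/2)\zeta(s)$. In terms of Mellin
transforms, (\ref{eqn:recip}) is equivalent to
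\begin{equation}
\label{eqn:mellin}
\bbE X^s=C\,\bbE Y^{k-2-s},\qquad s\in\bbC.
\end{equation}
So $\xi(s)=\xi(1-s)$ says that $X_\xi$ is its own partner, with weight $5/2$.
Neither of these two pairs is new.

\subsection{The cyclotomic pairs}

Let $P$ be a real polynomial of degree $m\ge1$ such that
\begin{equation}
\label{eqn:PQ}
P(0)=1,\qquad P(1)\ne0,\qquad P(z)Q(z)=1\pm z^N
\end{equation}
for some integer $N\ge1$ and some polynomial $Q$. Let $\supp Q$ be the set of
exponents that occur in $Q$. The roots of $P$ are simple, lie on the unit
circle, and come in conjugate pairs apart from a possible root at $-1$. Hence
$P$ is palindromic and $Q$ is palindromic up to sign. By Hadamard's theorem,
\begin{equation}
\label{eqn:XP}
\phi(w)=\frac{P(1)\,e^{-mw/2}}{P(e^{-w})}
=\prod_{\lambda>0:\,P(e^{i\lambda})=0}\Big(1+\frac{w^2}{\lambda^2}\Big)^{-1}.
\end{equation}
This defines a gamma series $X_P$ with shape one.

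\begin{definition}
A polynomial $P$ satisfying (\ref{eqn:PQ}) is admissible, of level $N$, if
\[
P(e^{i\theta})\ne0\quad\text{whenever}\quad|\theta|<\frac{\pi\,|\supp Q|}{N}.
\]
\end{definition}

\begin{proposition}
\label{prop:cyclo}
$X_P$ has a partner of weight $3/2$ if and only if $P$ is admissible. The
partner is $\sum_\mu2\varepsilon_\mu/\mu^2$, where $\mu$ runs over
$m/2+\supp Q+N\bbN_0$.
\end{proposition}

\begin{proof}
Expand $1/P=Q/(1\pm z^N)$. For $w>0$ this writes $\phi(w)$ as a series in the
functions $e^{-\mu w}$, $\mu\in m/2+\supp Q+N\bbN_0$, with nonzero coefficients.
Since $\phi$ is even, subtracting partial sums shows that $I$ extends to an even
meromorphic function whose poles are simple and are exactly the points $\pm\mu$.
By the symmetry of $\supp Q$, these are the zeros, all simple, of
\[
\Delta(t)=\prod_{l\in\supp Q}\sin\frac{\pi(t-m/2-l)}{N}.
\]
Next, shift the line of integration in $I$ by $2\pi i$. This gives
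\[
\big(1-(-1)^me^{2\pi it}\big)I(t)
=2\pi i\sum_{\lambda_j<2\pi}\operatorname{Res}(\phi,i\lambda_j)\,e^{i\lambda_jt}.
\]
Every $\lambda_j$ is a multiple of $\pi/N$. So $I$ is a rational function of
$\zeta=e^{i\pi t/N}$, with a zero of exact order $N\lambda_0/\pi$ at $\zeta=0$
and, by evenness, at $\zeta=\infty$. It follows that $I\Delta$ is a Laurent
polynomial in $\zeta$ with lowest exponent $-d$ and highest exponent $d$, where
\[
d=|\supp Q|-N\lambda_0/\pi .
\]
In particular $d\ge0$, and $P$ is admissible exactly when $d=0$.

If $d=0$ then $I$ is a multiple of $1/\Delta$, so
$I(t)/I(0)=\prod_\mu(1-t^2/\mu^2)^{-1}$ and Fact
\ref{fact:basic}.\ref{item:fourier} applies. If $d>0$ then $I\Delta$ has a zero,
and hence so does $I$. Then $I$ cannot be a multiple of any $\Psi$, because
$|\Psi|$ never vanishes.
\end{proof}

\begin{example}
\label{ex:admissible}
Admissible polynomials exist at every level.
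\begin{enumerate}
\item For $1\le m\le N$, the polynomial
  $P_{m,N}(z)=\prod_{j=1}^m(1+ze^{i\pi(m+1-2j)/N})$ is admissible. Up to scale,
  its partner comes from $P_{N+1-m,N}$.
\item If $N$ is prime there are no others of level $N$.
\item If $m<N$ are both even, then $P_{m+1,N}(z)/(1+z)$ is admissible.
\item The product of $1+ze^{i\pi j/9}$ over $j\in\{0,\pm2,\pm3,\pm4\}$ is
  admissible of level $18$.
\end{enumerate}
\end{example}

\begin{proof}
In (1), $\lambda_0=\pi(N-m+1)/N$ and $\deg Q=N-m$. Thus $d=0$ and
$\supp Q=\{0,\dots,N-m\}$, which identifies the partner. For (2) we use
Chebotar\"ev's theorem: when $N$ is prime, a nonzero polynomial of degree less
than $N$ with $n$ terms vanishes at no more than $n-1$ of the $N$th roots of
unity \citep{tao}. Applied to a rotation of $Q$, it gives $|\supp Q|\ge N-m+1$.
The $m$ roots of an admissible $P$ then lie in the arc of length $2\pi(m-1)/N$
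centered at $-1$, and this forces $P=P_{m,N}$. In (3), $\lambda_0=\pi(N-m)/N$,
while $Q$ is antipalindromic of even degree $N-m$ and so has no middle term. In
(4), $\lambda_0=10\pi/18$ and $\deg Q=11$. Put $c=2\cos(\pi/9)$, so that
$c^3=3c+1$. The first four power sums of the seven numbers $e^{i\pi j/9}$ are
$c+2$, $2-c^2$, $-3$ and $c^2-c-2$. Newton's identities give
\[
Q(-z)=1+(c+2)z+(2c+3)z^2+(2c+2)z^3+0\cdot z^4+\cdots.
\]
By symmetry $z^7$ is also missing, so $|\supp Q|\le10$.
\end{proof}

The case $m=2$ of (1) is the family found by \citet{simon}. We regard the rest
of (1) as a root-of-unity version of the Fourier formula for the quantum
dilogarithm \citep{fkv}. Taking $N=2m-1$ and rescaling gives infinitely many laws
that are their own partners.

\subsection{Recapitulation}

These three constructions account for every reciprocal pair.

\begin{theorem}
\label{thm:main}
A gamma series $X$ has a partner of weight $k$ if and only if, after $X$ is
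multiplied by a positive constant, one of the following holds.
\begin{enumerate}
\item $k=3/2$, and $X\sim\PG(b,0)$ or $X\sim Z_b$ for some $b>0$.
\item $k=5/2$ and $X\sim X_\xi$.
\item $k=3/2$ and $X\sim X_P$ for an admissible polynomial $P$.
\end{enumerate}
\end{theorem}

We have shown that these conditions are sufficient. The next two sections show
that they are necessary.

\section{The Structure of a Reciprocal Pair}
\label{sec:structure}

Fix a reciprocal pair $(X,Y)$ of weight $k$, and put $r=k-3/2$. Everything
proved for $X$ also holds with the two variables exchanged. The plan is to
expand $\phi$ in the exponentials $e^{-\mu_jw}$, to show that the resulting
expansion of $E$ is finite, and to show that its coefficients are proportional
to one another.

\subsection{Expanding the Laplace transform}

Define $a_j$ by
$\Psi(\mu_j+u)=\text{const}\cdot u^{-\beta_j}(1+a_ju+O(u^2))$ as $u\to0$.

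\begin{lemma}
\label{lemma:expansion}
There are functions $R_j$, regular on $\bbH$, such that for each $c>0$ not among
the $\mu_j$,
\begin{equation}
\label{eqn:expansion}
\phi(w)=\sum_{\mu_j<c}R_j(w)e^{-\mu_jw}+O(w^re^{-cw}),\qquad w\to+\infty .
\end{equation}
For each $j$, uniformly as $w\to\infty$ in $\bbH$,
\begin{equation}
\label{eqn:Rj}
R_j(w)=\rho_j\,w^{r+\beta_j-1}\Big(1+\frac{e_j}{w}+O(|w|^{-2})\Big),
\end{equation}
where $\rho_j\ne0$ and
\begin{equation}
\label{eqn:ej}
e_j=(1-\beta_j)\Big(a_j-\frac r{\mu_j}\Big)+\frac{r(r+1)}{2\mu_j}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu=k-1$ and write the modified Bessel function as
$K_\nu(s)=(\pi/2s)^{1/2}e^{-s}\kappa(s)$. Then
\[
\kappa(s)=1+\frac{r(r+1)}{2s}+O(|s|^{-2})
\]
as $s\to\infty$, uniformly for $|\arg s|\le5\pi/4$ \citep[Ch.~7]{olver}. If
$r\in\{0,-1\}$ then $\kappa\equiv1$.

Let $w>0$ and $0<c_0<\mu_0$. By (\ref{eqn:recip}) and Laplace inversion,
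\[
\phi(w)=C\int_0^\infty y^{\nu-1}e^{-w^2/(2y)}f_Y(y)\,dy,\qquad
f_Y(y)=\frac1{2\pi i}\int\Psi(t)e^{-t^2y/2}\,t\,dt,
\]
where $t$ runs along the right branch of the hyperbola $\re t^2=c_0^2$. The
double integral converges absolutely, and the integral over $y$ equals
$2(w/t)^\nu K_\nu(wt)$. Fact \ref{fact:basic}.\ref{item:decay} now allows the
hyperbola to be straightened, so that
\[
\phi(w)=C'w^r\int_{c_0-i\infty}^{c_0+i\infty}\Psi(t)\,t^{-r}\kappa(wt)\,e^{-wt}\,dt
\]
with $C'\ne0$. Slit the plane along the upward vertical rays from the points
$\mu_j$, and move the line of integration to $\re t=c$. The new line contributes
$O(w^re^{-cw})$. Each slit that is passed leaves a thin loop $H_j$ around it.
This gives (\ref{eqn:expansion}) with
\begin{equation}
\label{eqn:loop}
R_j(w)=C'w^r\int_{H_j}\Psi(t)\,t^{-r}\kappa(wt)\,e^{-w(t-\mu_j)}\,dt .
\end{equation}
For $w\in\bbH$ the exponential stays bounded along $H_j$, and
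$|\arg w+\arg t|\le5\pi/4$. So (\ref{eqn:loop}) defines a regular function on
$\bbH$.

To get (\ref{eqn:Rj}) we apply Watson's lemma for loops. Put $u=t-\mu_j$. Turn
the two arms of the loop to the direction $\pi/3$ if $\arg w\ge-\pi/2$, and to
the direction $2\pi/3$ otherwise. This is allowed because the integrand
continues analytically through the upper half-plane and decays in the sector
swept out. On the new arms $|e^{-wu}|\le e^{-|wu|/2}$. Join them by the circle
$|u|=1/|w|$. On this contour the integrand is a nonzero constant times
\[
u^{-\beta_j}e^{-wu}\Big[1+\Big(a_j-\frac r{\mu_j}\Big)u
+\frac{r(r+1)}{2\mu_jw}+O(|u|^2+|w|^{-2})\Big].
\]
By Hankel's formula, $\int u^{-\beta_j}e^{-wu}du$ is a nonzero multiple of
$w^{\beta_j-1}/\Gamma(\beta_j)$. Differentiating in $w$ shows that an extra
factor $u$ multiplies this integral by $(1-\beta_j)/w$. The error term
integrates to $O(|w|^{\beta_j-3})$.
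\end{proof}

In particular $\rho_0>0$ and $\log\phi(w)\sim-\mu_0w$. With $\tau=\mu_0/b$ we
obtain
\begin{equation}
\label{eqn:type}
|E(w)|\le E(|w|)=e^{(\tau+o(1))|w|}.
\end{equation}
Exchanging $X$ and $Y$ and using Fact \ref{fact:tools}.\ref{item:tauber} gives
$\sum_{\mu_j\le T}\beta_j\sim\lambda_0T/\pi$. Every $\beta_j$ is at least the
shape of $Y$, so
\begin{equation}
\label{eqn:count}
\#\{j:\mu_j\le T\}=O(T)\qquad\text{and}\qquad\beta_j=o(\mu_j).
\end{equation}

\subsection{The expansion of $E$ terminates}

Choose $W$ so large that $R_0$ has no zeros on $\Omega$. Put
\[
A=R_0^{-1/b},\qquad S_j=R_j/R_0,\qquad\gamma_j=\mu_j-\mu_0,
\]
using the branch for which $\arg A(w)\to0$ as $w\to+\infty$. The additive
semigroup generated by the $\gamma_j$ has finitely many elements in any bounded
interval. We may therefore use the binomial series to define $B_\sigma$, for
$\sigma$ in this semigroup, by the formal identity
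\begin{equation}
\label{eqn:formal}
\mcP(w,z):=\sum_\sigma B_\sigma(w)z^\sigma
=\Big(\sum_jS_j(w)z^{\gamma_j}\Big)^{-1/b}.
\end{equation}
Here $B_0=1$, and each $B_\sigma$ is a polynomial in finitely many $S_j$. Thus
$A$ and each $B_\sigma$ are regular on $\Omega$ and grow at most polynomially.

\begin{lemma}
\label{lemma:terminate}
$B_\sigma\equiv0$ for $\sigma>2\tau$, and on $\Omega$,
\begin{equation}
\label{eqn:finite}
E(w)=A(w)\sum_{\sigma\le2\tau}B_\sigma(w)e^{(\tau-\sigma)w}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $T\ge2\tau$ and let
$D_T(w)=E(w)-A(w)\sum_{\sigma\le T}B_\sigma(w)e^{(\tau-\sigma)w}$. Choose
$\eta>0$ so that the semigroup misses $(T,T+3\eta]$. Raising
(\ref{eqn:expansion}) to the power $-1/b$ shows that
$D_T(w)=O(e^{(\tau-T-2\eta)w})$ as $w\to+\infty$. As $w\to-\infty$, we use
(\ref{eqn:type}) and $\tau\le T-\tau$ to get
$|D_T(w)|\le e^{(T-\tau+o(1))|w|}$. Hence $e^{(T-\tau+\eta)w}D_T(w)$ decays
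exponentially along both half-axes. It is of exponential type on $\Omega$, so it
vanishes by Fact \ref{fact:tools}.\ref{item:unique}. Since this holds for every
$T\ge2\tau$, both assertions follow.
\end{proof}

\subsection{The exponents are commensurable}

We now know that $\mcP$ has finitely many terms, while by (\ref{eqn:count}) its
power $\mcP^{-b}$ has only $O(T)$ terms up to exponent $T$. The next lemma shows
how restrictive this is. Its proof uses the auxiliary polynomial method familiar
from transcendence theory.

\begin{lemma}
\label{lemma:sparse}
Let $b>0$ and $p(z)=1+\sum_{i=1}^np_iz^{\sigma_i}$, where $n\ge1$, the
$\sigma_i>0$ are distinct, and the $p_i\in\bbC$ are nonzero.
\begin{enumerate}
\item The formal series $p^{-b}$ has infinitely many nonzero terms.
\item If only $O(T)$ of them have exponent at most $T$, then the $\sigma_i$ are
  rational multiples of one another.
\end{enumerate}
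\end{lemma}

\begin{proof}
Suppose that $s=p^{-b}$ had a largest exponent $\gamma\ge0$, and let
$\sigma=\max\sigma_i$. The top coefficient of $z(ps'+bp's)$ would be a nonzero
multiple of $\gamma+b\sigma>0$. But $ps'+bp's=0$. This proves (1).

For (2), suppose that the group $G$ generated by the $\sigma_i$ has rank at
least two. Approximate the inclusion $G\to\bbR$ by rational-valued
homomorphisms and clear denominators. This yields linearly independent
homomorphisms $\ell_1,\ell_2:G\to\bbZ$ that take distinct positive values on the
$\sigma_i$. The vectors $(\ell_1(\sigma_i),\ell_2(\sigma_i))$ generate a pointed
two-dimensional cone. After composing with a nonsingular integer matrix, we may
assume that this cone is the first quadrant. The substitution
$z^\sigma\mapsto x^{\ell_1(\sigma)}y^{\ell_2(\sigma)}$ turns $p$ into a
polynomial $q(x,y)$ such that
\[
q(0,0)=1,\qquad q_0(x):=q(x,0)\text{ is not constant},\qquad q\ne q_0 .
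\]
On the semigroup generated by the $\sigma_i$ we have
$\ell_1(\sigma)+\ell_2(\sigma)\ge c\sigma$ for some $c>0$. So the substitution
takes $p^{-b}$ to $q^{-b}$, and $q^{-b}$ has $O(T)$ nonzero terms of total
degree at most $T$.

By counting dimensions, there is a nonzero polynomial $h$ in two variables, of
degree $D=O(\sqrt T)$, that vanishes at the exponents of these terms. Repeated
differentiation gives
\[
h(x\partial_x,y\partial_y)\,q^{-b}=Vq^{-b-D}
\]
for a polynomial $V$ with $\deg V\le D\deg q$. The left side has no terms of
degree at most $T$, so neither does $V$. Fix $T$ so large that $D\deg q\le T$.
Then $V=0$, which means that $h$ vanishes at \emph{every} exponent that occurs
in $q^{-b}$.

Write $q/q_0=1+\sum_{i\ge1}u_i(x)y^i$ and $(q/q_0)^{-b}=\sum_js_j(x)y^j$. The
$u_i$ and $s_j$ are rational functions. For all large $j$ the polynomial
$h(\cdot,j)$ is nonzero. For these $j$ the coefficient $q_0^{-b}s_j$ of $y^j$ in
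$q^{-b}$ is a polynomial in $x$ with at most $D$ terms. Let $x_0$ be a root of
$q_0$, of multiplicity $m_0$, and let $v$ denote the order of vanishing at
$x_0$. Since $x_0\ne0$, a Vandermonde determinant shows that a nonzero
polynomial with at most $D$ terms has $v<D$. Hence, for large $j$,
\begin{equation}
\label{eqn:window}
s_j=0\qquad\text{or}\qquad 0<bm_0\le v(s_j)<bm_0+D .
\end{equation}
Let $\rho=\min_iv(u_i)/i$. Substitute $x=x_0+\epsilon$ and
$y=\epsilon^{-\rho}z$ in $q/q_0$, and let $\epsilon\downarrow0$. The limit is a
nonconstant polynomial in $z$. By (1), $\epsilon^{-\rho j}s_j(x_0+\epsilon)$ has
a finite nonzero limit for infinitely many $j$. For these $j$ we have
$v(s_j)=\rho j$, which contradicts (\ref{eqn:window}) whether or not $\rho=0$.
\end{proof}

Since $S_1\not\equiv0$, the sum $\mcP$ is not identically one. Apply the lemma
to $\mcP(w_0,\cdot)$ at a point $w_0$ where none of the nonzero functions
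$B_\sigma$ vanishes. It shows that the exponents of $\mcP$ are integer multiples
of some $\delta>0$. No $S_j$ vanishes identically, so by (\ref{eqn:formal}) the
same is true of the $\gamma_j$. By symmetry there is also a $\tilde\delta>0$
with
\begin{equation}
\label{eqn:lattice}
\lambda_j\in\lambda_0+\tilde\delta\,\bbN_0\qquad\text{for all }j .
\end{equation}
We write $\mcP(w,z)=P_w(z^\delta)$. Then $P_w$ is a polynomial of degree at most
$m=\lfloor2\tau/\delta\rfloor$ with $P_w(0)=1$, and (\ref{eqn:finite}) reads
\begin{equation}
\label{eqn:Pw}
E(w)=A(w)\,e^{\tau w}P_w(e^{-\delta w}).
\end{equation}

\subsection{The coefficients are constant}

\begin{lemma}
\label{lemma:limit}
We have $m\delta=2\tau$. As $w\to\infty$ in $\Omega$, $P_w$ converges to a
polynomial $P$ of degree exactly $m$.
\end{lemma}

\begin{proof}
We first show that $\beta_j\le\beta_0$ for all $j$. Suppose instead that
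$\epsilon=(\beta_l-\beta_0)/\gamma_l>0$ for some $l$, and let
$M(w)=\max_{\sigma>0}|B_\sigma(w)|^{1/\sigma}$. The coefficients of
$\mcP(w,z/M(w))$ have modulus at most one, so $S_l=O(M^{\gamma_l})$. By
(\ref{eqn:Rj}), $M(w)\ge cw^\epsilon$ for large real $w$. Along some sequence
$w\to+\infty$, the sum $\mcP(w,z/M(w))$ converges to a nonconstant limit. By
Lemma \ref{lemma:sparse}.1, $S_j/M^{\gamma_j}$ has a nonzero limit along this
sequence for infinitely many $j$. For these $j$, (\ref{eqn:Rj}) gives
$\beta_j-\beta_0\ge\epsilon\gamma_j$, contrary to (\ref{eqn:count}).

Thus every $S_j$ has a finite limit as $w\to\infty$ in $\Omega$, and so does
$P_w$. Now let $x\to+\infty$. We have $E(-x)=E(x)\sim|A(x)|e^{\tau x}$, and
$|A(-x)|\sim|A(x)|$ by (\ref{eqn:Rj}). So (\ref{eqn:Pw}) gives
$|P_{-x}(e^{\delta x})|\sim e^{2\tau x}$. Since $m\delta\le2\tau$, this is
possible only if $m\delta=2\tau$ and $P$ has degree $m$.
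\end{proof}

\begin{lemma}
\label{lemma:constant}
$P_w=P$ for all $w\in\Omega$. The roots of $P$ lie on the unit circle and have a
common $N$th power for some $N\ge1$. The multiplicity of each root equals the
order of some zero of $E$.
\end{lemma}

\begin{proof}
Let $\omega=2\pi/\delta$. As $n\to\infty$, the functions
$w\mapsto P_{w-in\omega}(e^{-\delta w})$ converge to $P(e^{-\delta w})$,
uniformly on compact subsets of $\bbC$. By (\ref{eqn:Pw}) their zeros are those
of $E(w-in\omega)$. These zeros are purely imaginary, and by (\ref{eqn:lattice})
distinct ones are at least $\tilde\delta$ apart.

Let $\zeta_0$ be a root of $P$ with multiplicity $p$. By Hurwitz's theorem,
$\zeta_0=e^{i\delta\theta}$ with $\theta$ real, and for large $n$ the function
$E$ has a zero of order $p$ at a point $-i\lambda^{(n)}$ with
$\lambda^{(n)}=\theta+n\omega+o(1)$. The differences
$\lambda^{(n+1)}-\lambda^{(n)}$ lie in $\tilde\delta\bbZ$ and tend to $\omega$,
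so they eventually equal $\omega$. Therefore $\omega=N\tilde\delta$ for an
integer $N$, and $\lambda^{(n)}=\theta+n\omega$ exactly for large $n$. By
(\ref{eqn:lattice}), $\zeta_0^N=e^{iN\delta\lambda_0}$, which is the same for
all roots.

Expand $P_w(\zeta)=\sum_lU_l(w)(\zeta-\zeta_0)^l$. The $U_l$ are bounded and
regular on $\Omega$. At $w_n=-i(\theta+n\omega)$, with $n$ large, the function
$P_w(e^{-\delta w})$ vanishes to order $p$, while $e^{-\delta w}-\zeta_0$ has a
simple zero. So if $l<p$ and $U_0,\dots,U_{l-1}$ vanish identically, then
$U_l(w_n)=0$ for large $n$, and $U_l\equiv0$ by Fact
\ref{fact:tools}.\ref{item:blaschke}. By induction $(\zeta-\zeta_0)^p$ divides
$P_w$. Hence $P$ divides $P_w$. Comparing degrees and constant terms gives
$P_w=P$.
\end{proof}

\subsection{Recapitulation}

The lemmas of this section combine as follows.

\begin{proposition}
\label{prop:structure}
All $\alpha_j$ have one value $\alpha$, all $\beta_j$ have one value $\beta$,
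and $e_j$ does not depend on $j$. On $\Omega$,
\begin{equation}
\label{eqn:structure}
\prod_j\Big(1+\frac{w^2}{\lambda_j^2}\Big)
=R_0(w)^{-1/\alpha}\,e^{m\delta w/2}P(e^{-\delta w}),
\end{equation}
where $\delta>0$ and $P$ is a polynomial of degree $m\ge1$ with $P(0)=1$. The
roots of $P$ are simple, lie on the unit circle and have a common $N$th power.
\end{proposition}

\begin{proof}
By Lemma \ref{lemma:constant} and (\ref{eqn:formal}), each ratio $R_j/R_0$ is
constant. Then (\ref{eqn:Rj}) gives $\beta_j=\beta_0$ and $e_j=e_0$. By symmetry
$\alpha_j=\alpha_0$. So $X$ has the law of a gamma series with shape
$\alpha=\alpha_0$ and distinct rates. Apply the preceding lemmas to this
representation, in which $b=\alpha$ and the zeros of $E$ are simple.
\end{proof}

\section{The Weight and the Shapes}
\label{sec:weight}

\subsection{One equation for three parameters}

From now on let $E(w)=\prod_j(1+w^2/\lambda_j^2)$ and
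$F(w)=\prod_j(1+w^2/\mu_j^2)$. We have not yet used the fact that the
coefficients $e_j$ agree. It is enough to determine the weight.

\begin{lemma}
\label{lemma:weight}
The parameters satisfy
\begin{equation}
\label{eqn:key}
(\alpha-1)(\beta-1)=\frac{r(r+1)}2 .
\end{equation}
If $\beta\ne1$ then, for some $a>0$, either
\[
F(w)=\cosh aw\ \text{ and }\ r+\alpha-1=0,
\qquad\text{or}\qquad
F(w)=\frac{\sinh aw}{aw}\ \text{ and }\ r+\alpha-1=\beta .
\]
The same holds with $(F,\alpha,\beta)$ replaced by $(E,\beta,\alpha)$.
\end{lemma}

\begin{proof}
Apply Proposition \ref{prop:structure} with the variables exchanged, and mark
the resulting objects with tildes. For $t$ in a right half-plane,
\[
F(-it)=\tilde R_0(-it)^{-1/\beta}\,\Theta(t),\qquad
\Theta(t)=e^{-i\tilde m\tilde\delta t/2}\tilde P(e^{i\tilde\delta t}),
\]
where $\tilde R_0(w)=\tilde\rho_0w^{r+\alpha-1}(1+O(1/|w|))$. Let
$L(t)=\frac{d}{dt}\log\tilde R_0(-it)$. By Cauchy's estimates, $L$ is bounded in
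a right half-plane, and
\begin{equation}
\label{eqn:L}
L(t)=\frac{r+\alpha-1}{t}+O(t^{-2}),\qquad t\to+\infty .
\end{equation}
Since $\Psi(t)=F(-it)^{-\beta}$, for large $j$ we have
$a_j=L(\mu_j)-\beta\,\Theta''(\mu_j)/(2\Theta'(\mu_j))$. Put
\[
J(t)=(1-\beta)\Big(L(t)-\frac rt\Big)+\frac{r(r+1)}{2t}.
\]
By (\ref{eqn:ej}), the equation $e_j=e_0$ becomes
\begin{equation}
\label{eqn:J}
J(\mu_j)=e_0+\frac{\beta(1-\beta)}2\,\frac{\Theta''(\mu_j)}{\Theta'(\mu_j)}.
\end{equation}
The large $\mu_j$ are exactly the large zeros of $\Theta$. They form $\tilde m$
arithmetic progressions of step $2\pi/\tilde\delta$. Along each of them the right
side of (\ref{eqn:J}) is constant and the left side tends to zero. So both sides
vanish for all large $j$. Fact \ref{fact:tools}.\ref{item:blaschke} gives
$J\equiv0$, and then (\ref{eqn:L}) gives (\ref{eqn:key}).

Now let $\beta\ne1$. From $J\equiv0$ we see that $L$ is a multiple of $1/t$, so
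$\tilde R_0(w)=\tilde\rho_0w^{r+\alpha-1}$. From the right side of
(\ref{eqn:J}), $\Theta''/\Theta'$ takes a single value $c$ at all zeros of
$\Theta$. The function $\Theta''-c\Theta'$ equals
$e^{-i\tilde m\tilde\delta t/2}$ times a polynomial of degree at most $\tilde m$
in $e^{i\tilde\delta t}$, and this polynomial vanishes at the $\tilde m$
distinct roots of $\tilde P$. Hence $\Theta''-c\Theta'$ is a constant multiple
of $\Theta$. All frequencies of $\Theta$ then solve one quadratic equation, so
only the two extreme terms of $\tilde P$ are present. Therefore
\[
w^sF(w)=c_1e^{aw}+c_2e^{-aw},\qquad s=\frac{r+\alpha-1}{\beta},
\]
with $a>0$ and $c_1c_2\ne0$. The right side is entire with simple zeros, and
$F(0)=1$, so $s$ is $0$ or $1$. Since $F$ is even, it has the stated form.
\end{proof}

\subsection{Completing the classification}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Only necessity remains. There are three cases.

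\emph{Neither shape is one.} Suppose that $r+\alpha-1=0$. Then $r\ne0$, and
(\ref{eqn:key}) gives $\beta=(1-r)/2=\alpha/2$. Hence $r+\beta-1=-\alpha/2$.
This contradicts Lemma \ref{lemma:weight}, by which $r+\beta-1$ is $0$ or
$\alpha$. So $r+\alpha-1=\beta$, and by symmetry $r+\beta-1=\alpha$. It follows
that $r=1$ and $\alpha=\beta$, and (\ref{eqn:key}) gives $\alpha=2$. Thus $k=5/2$
and $\phi(w)=(aw/\sinh aw)^2$, so $X$ is distributed as a multiple of $X_\xi$.

\emph{Exactly one shape is one.} Say $\alpha\ne1=\beta$. By (\ref{eqn:key}), $r$
is $0$ or $-1$. By Lemma \ref{lemma:weight}, $r$ is $0$ or $\alpha$. So $r=0$
and $\phi(w)=\cosh^{-\alpha}aw$, and $X$ is a multiple of a $\PG(\alpha,0)$
variable. If instead $\beta\ne1=\alpha$, the same argument applies to $Y$, and
$X$ is distributed as a multiple of $Z_\beta$.

\emph{Both shapes are one.} Again $r$ is $0$ or $-1$, so $\kappa\equiv1$. The
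integral in (\ref{eqn:loop}) reduces to the residue at a simple pole, and
$R_0(w)=\rho_0w^r$. By (\ref{eqn:structure}), $w^rE(w)$ is entire, which forces
$r=0$. Rescale $X$ so that $\delta=1$. Then (\ref{eqn:structure}) and $E(0)=1$
give $P(1)\ne0$ and $\phi(w)=P(1)e^{-mw/2}/P(e^{-w})$. Since $\phi$ is real and
$P(0)=1$, the polynomial $P$ is real. The common $N$th power of its roots is
therefore $\pm1$, and since the roots are simple, $P$ satisfies (\ref{eqn:PQ}).
So $X\sim X_P$, and $P$ is admissible by Proposition \ref{prop:cyclo}.
\end{proof}

\section{Comparing the Pairs}
\label{sec:compare}

Table \ref{tab:pairs} lists the solutions side by side. The shapes single out
its first row, and the weight singles out its second.

\begin{table}[ht]
\centering
\small
\begin{tabular}{l|c|cc|cc}
Pair & $k$ & $\alpha$ & $\lambda_j$ & $\beta$ & $\mu_j$\\
\hline
\Polya-Gamma & $3/2$ & any $b>0$ & $(2j+1)\pi$ & $1$ & $j+b/2$\\
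Riemann & $5/2$ & $2$ & $\sqrt{2\pi}\,(j+1)$ & $2$ & $\sqrt{2\pi}\,(j+1)$\\
Cyclotomic & $3/2$ & $1$ & $P(e^{i\lambda})=0$ & $1$ & $m/2+\supp Q+N\bbN_0$
\end{tabular}
\caption{\label{tab:pairs} All reciprocal pairs, up to rescaling and exchange.
The rates of $X$ are $\lambda_j^2/2$, each with total shape $\alpha$. The rates
of $Y$ are $\mu_j^2/2$, each with total shape $\beta$.}
\end{table}

\begin{corollary}[The \Polya-Gamma family]
Fix the rates $d_n$ and let $X(b)$ be the gamma series with shape $b$. Suppose
that $X(b)$ has a partner for three values of $b$, or for one value at which
some total shape is not an integer. Then there are $c>0$ and an integer $p\ge1$
such that $cX(b)\sim\PG(pb,0)$ for all $b$.
\end{corollary}

\begin{proof}
Under either hypothesis, some $X(b)$ has both a partner and a total shape
outside $\{1,2\}$. By Theorem \ref{thm:main} it is a multiple of a \Polya-Gamma
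variable. This determines the rates up to scale and shows that they have a
common multiplicity $p$.
\end{proof}

Two values of $b$ are not enough. The family $\phi(w)=(w/\sinh w)^b$ has
partners at $b=1$ and $b=2$, as recorded by \citet{bpy}. The corollary shows that
it has no others.

\begin{corollary}[Riemann's $\xi$ function]
Let $X$ be a gamma series with $\bbE X^s=C\,\bbE X^{a-s}$ for all $s\in\bbC$,
where $a$ is real. Then $a=\pm1/2$. If $a=1/2$, then $\bbE X^{s/2}=2\xi(s)$.
\end{corollary}

\begin{proof}
By (\ref{eqn:mellin}), $X$ is its own partner with weight $a+2$. So $a=\pm1/2$,
and if $a=1/2$ then $X\sim cX_\xi$. The partner of $cX_\xi$ is $X_\xi/c$, so
$c=1$.
\end{proof}

The hypothesis mentions no integers, no Dirichlet series and no gamma factor.

For the next consequence, recall that a \Polya\ frequency function is an
integrable $\Lambda\ge0$ with positive integral such that
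$\det[\Lambda(x_i-y_j)]\ge0$ for all increasing finite sequences $(x_i)$ and
$(y_j)$ of equal length. We identify functions that agree almost everywhere.
\citet{schoenberg} proved that these are exactly the functions whose Fourier
transforms have the form
\[
Ce^{-\gamma v^2+i\theta v}\prod_j(1+i\theta_jv)^{-1}e^{i\theta_jv},
\]
with $C>0$, $\gamma\ge0$, real $\theta$ and $\theta_j$, and
$0<\gamma+\sum\theta_j^2<\infty$.

\begin{corollary}[Total positivity]
A function and its Fourier transform are both \Polya\ frequency functions if and
only if, up to a dilation and a positive factor, the function is one of
\[
e^{-w^2},\qquad\cosh^{-n}w,\qquad|\Gamma(n/2+iw)|^2,\qquad
\frac{e^{-mw/2}}{P(e^{-w})},
\]
where $n$ is a positive integer and $P$ is admissible of degree $m$.
\end{corollary}

\begin{proof}
If both are \Polya\ frequency functions then both are real, hence even. By
Schoenberg's theorem they are multiples of $\bbE e^{-w^2X/2}$ and
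$\bbE e^{-v^2Y/2}$, where each of the positive variables $X$ and $Y$ is a
constant plus a possibly empty sum of independent exponentials. By the first
equality in (\ref{eqn:gauss}), the law of $Y$ is that of $1/X$ reweighted by
$X^{-1/2}$. Each support is a point or a half-line. So either both variables are
constant, which is the Gaussian case, or both supports are $[0,\infty)$ and the
additive constants vanish. In the latter case the positive moments of each
variable give all negative moments of the other, so both sums are infinite. Then
$(X,Y)$ is a reciprocal pair of weight $3/2$ with integer total shapes, and
Theorem \ref{thm:main} gives the list. The converse follows from
\S\ref{sec:examples} and Schoenberg's theorem.
\end{proof}

We return to sampling. Let $X\sim\PG(b,0)$, or let $X=X_P$ with $P$ admissible.
Then $\phi(w)=\sum_jc_je^{-\mu_jw}$ for $w>0$, with coefficients of at most
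polynomial growth. Inverting term by term gives
\begin{equation}
\label{eqn:left}
f_X(x)=\sum_{j=0}^\infty c_j\frac{\mu_j}{\sqrt{2\pi x^3}}\,e^{-\mu_j^2/(2x)}.
\end{equation}
The terms need not decrease in modulus, but the reciprocal relationship makes
that unnecessary.

\begin{proposition}
For every $x>0$, the partial sum of (\ref{eqn:left}) over $j\le n$ is an upper
bound for $f_X(x)$ when $n$ is even and a lower bound when $n$ is odd.
\end{proposition}

\begin{proof}
The partner $Y$ has moment generating function $\prod_j(1-s/d_j)^{-1}$, with
$d_j=\mu_j^2/2$. In the inversion integral for $f_Y(y)$, move the line to
$\re s=c\in(d_n,d_{n+1})$. The residues are multiples of $e^{-d_jy}$, $j\le n$,
and the remainder is $O(e^{-cy})$. Under (\ref{eqn:recip}) the residues therefore
match the first $n+1$ terms of (\ref{eqn:left}). On the new line,
$(1-s/d_j)^{-1}$ is the transform of $-d_je^{-d_jy}\mathbf 1\{y<0\}$ if $j\le n$,
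and of $d_je^{-d_jy}\mathbf 1\{y>0\}$ if $j>n$. So the remainder is $(-1)^{n+1}$
times a convolution of nonnegative functions.
\end{proof}

Exponential tilting multiplies all terms by the same positive factor. Hence the
alternating series test for $\PG(b,z)$ is valid from its first term, for all
$b>0$ and all $x$. In particular the left envelope of \citet{wps} dominates the
density everywhere, as their plots suggested. For a cyclotomic law the
proposition applies to both members of the pair, so both of the expansions that
Devroye's method uses are available.

Two questions remain open. First, admissibility is a finite test at each level,
but we have a closed-form list only at prime levels. Example
\ref{ex:admissible}.4 suggests that a general list would include sporadic
entries. Second, repeated rates allow unequal total shapes only when they are
integer multiples of one number. We have not treated arbitrary sequences of
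shapes, for which no power of $1/\phi$ need be entire. Some discreteness is
certainly required. The densities proportional to $x^{-k/2}e^{-x-1/x}$ are
generalized gamma convolutions \citep{bondesson}, and they satisfy
(\ref{eqn:recip}) with $X\sim Y$ for every real $k$.

\end{document}
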